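# An Accelerated Algorithm and a Matching Lower Bound for Bilevel Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems whose outer objective is an average of $m$ functions and whose strongly convex inner objective is an average of $n$ functions. The SRBA algorithm of Dagréou, Moreau, Vaiter and Ablin brings the expected squared hypergradient norm below $\varepsilon$ in $O(n+m+(n+m)^{1/2}\varepsilon^{-1})$ oracle calls. Keeping their assumptions and their oracle, we show that the optimal complexity is
$$\Theta\Big(N+\min\big\{N^{3/4}\varepsilon^{-7/8},\,N^{1/2}\varepsilon^{-1}\big\}\Big),\qquad N=n+\min\{m,\varepsilon^{-1}\},$$
for all $n,m$ and all small $\varepsilon$. The upper bound comes from an accelerated method in which the hypergradient errors telescope, so no logarithmic factor appears. The lower bound holds for all randomized algorithms. The two levels are not symmetric: the complexity stops growing with $m$, but not with $n$.

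## 1 Introduction

Hyperparameter selection, data reweighting and meta-learning lead to problems of the form
$$\min_{x\in\mathbb R^{d_x}}h(x)=F(z^*(x),x),\qquad z^*(x)=\arg\min_{z\in\mathbb R^{d_z}}G(z,x),$$
where $F=\frac1m\sum_{j=1}^mF_j$ and $G=\frac1n\sum_{i=1}^nG_i$ are empirical risks. Since $h$ is usually nonconvex, one seeks an *$\varepsilon$-stationary point*, meaning a random $\hat x$ with $\mathbb E\|\nabla h(\hat x)\|^2\le\varepsilon$. The cost is the number of calls to the oracle
$$(i,j,z,v,x)\mapsto\big[\nabla F_j(z,x),\ \nabla G_i(z,x),\ \nabla^2_{11}G_i(z,x)v,\ \nabla^2_{21}G_i(z,x)v\big].\tag{1}$$

Dagréou et al. (2024) proved that $O(n+m+(n+m)^{1/2}\varepsilon^{-1})$ calls suffice. They also stated a lower bound $\Omega(m^{1/2}\varepsilon^{-1})$ for linear-span algorithms when $m\lesssim\varepsilon^{-1}$. These two statements concern different classes. The upper bound assumes that $\nabla^2F_j$ and $\nabla^3G_i$ are Lipschitz, while the class of the lower bound has no such constraint. The lower bound also does not involve $n$. We determine the complexity of the class on which their upper bound is proved.

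**Contributions.** Section 2 introduces ARBA, an accelerated recursive bilevel algorithm. Section 3 shows that it needs $O((n+m)^{3/4}\varepsilon^{-7/8})$ calls when $n+m\le\varepsilon^{-1/2}$. This saves a factor $((n+m)^2\varepsilon)^{-1/8}$ over SRBA and a factor $(n+m)^{1/4}$ over full-batch acceleration. For instance, at $n+m=\varepsilon^{-1/4}$ the best earlier bound in Table 1 is $\varepsilon^{-9/8}$, and ours is $\varepsilon^{-17/16}$.

Section 4 proves a matching lower bound for all $n$ and $m$, on instances that satisfy every assumption of the upper bound. The regularity constants are fixed throughout, and we do not optimize the dependence on conditioning.

| Result | Oracle calls | Orders for $F$, $G$ |
|---|---|---|
| SABA (Dagréou et al., 2022) | $O((n+m)^{2/3}\varepsilon^{-1})$ | 2, 3 |
| SRBA (Dagréou et al., 2024) | $O((n+m)^{1/2}\varepsilon^{-1})$ | 2, 3 |
| SPABA (Chu et al., 2024) | $O((n+m)^{1/2}\varepsilon^{-1})$ | 1, 2 |
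| SICBO (Zhou and Niu, 2026) | $\tilde O((n+m)^{1/2}\varepsilon^{-1})$ | 1, 2 |
| Full-batch acceleration (Yang et al., 2023; Chen et al., 2025) | $\tilde O((n+m)\varepsilon^{-7/8})$ | 2, 3 |
| **This paper** | $\Theta(\min\{N^{3/4}\varepsilon^{-7/8},N^{1/2}\varepsilon^{-1}\})$ | 2, 3 |

*Table 1. The last column gives the highest derivatives assumed Lipschitz. Additive terms linear in the sample size are omitted.*

**Related work.** Variance-reduced bilevel methods build on SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). SPABA weakens the smoothness needed for the rate of SRBA, and SICBO uses only gradients. Neither changes the exponent of $\varepsilon$. The dependence on conditioning is studied by Chen et al. (2026).

For single-level sums, the term $n^{3/4}\varepsilon^{-7/8}$ goes back, with logarithmic factors, to Agarwal et al. (2017). Q. Zhou (2026) gives nearly matching bounds for finding local minima of finite sums. The components in that lower bound have Hessian-Lipschitz constants that grow with $n$. Peng et al. (2026) prove $\Omega(n^{1/2}\varepsilon^{-1})$ when each component has a Lipschitz gradient. For one function with a Lipschitz Hessian, the bound $\Omega(\varepsilon^{-7/8})$ is due to D. Zhou (2026), and to Zhang et al. (2026) for randomized algorithms.

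Our algorithm borrows several ideas:

- momentum around a variance-reduced solver (Lin et al., 2015; Allen-Zhu, 2018);
- a momentum update that uses the gradient at an inexact proximal point (Monteiro and Svaiter, 2013);
- restarts with an averaged output (Li and Lin, 2022);
- geometric loop lengths (Lei and Jordan, 2017);
- error feedback (Seide et al., 2014), which we apply to the inner optimality conditions.

Our lower bound uses chains in the style of Carmon et al. (2020, 2021) and the block-chain idea of D. Zhou (2026). Its reduction from adaptive queries to span arguments is in the spirit of Chewi et al. (2023).

**Notation.** Constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, depend only on the parameters $L,\mu,\Delta$ below. We write $N=n+\min\{m,\varepsilon^{-1}\}$ and
$$\Phi(M)=\min\{M^{3/4}\varepsilon^{-7/8},\,M^{1/2}\varepsilon^{-1}\}.$$

## 2 ARBA: an Optimal Algorithm for Bilevel Empirical Risk Minimization

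### 2.1 Assumptions

Fix $L\ge2\mu>0$ and $\Delta>0$. The next two assumptions are those of Dagréou et al. (2024), with a common bound $L$ on the constants.

**Assumption 2.1.** The maps $F_j$, $\nabla F_j$ and $\nabla^2F_j$ are $L$-Lipschitz for every $j$.

**Assumption 2.2.** The maps $\nabla G_i$, $\nabla^2G_i$ and $\nabla^3G_i$ are $L$-Lipschitz, and $G_i(\cdot,x)$ is $\mu$-strongly convex, for every $i$ and $x$.

As in their analysis, the initial errors count as constants:
$$h(0)-\inf h\le\Delta,\qquad\|z^*(0)\|^2\le\Delta.\tag{2}$$

### 2.2 Hypergradient Approximation

Write $w=(z,v)$ and $u=(w,x)$. Following Dagréou et al. (2022), define
$$D_z=\nabla_1G,\qquad D_v=\nabla_{11}^2G\,v+\nabla_1F,\qquad D_x=\nabla^2_{21}G\,v+\nabla_2F.$$
Put $B=(D_z,D_v)$ and $D=(B,D_x)$. Let $D_{ij}$ be the same map built from $G_i$ and $F_j$.

The equation $B(w,x)=0$ has a unique solution $w^*(x)=(z^*(x),v^*(x))$. It satisfies $\|v^*(x)\|\le R:=L/\mu$ and $\nabla h(x)=D_x(w^*(x),x)$. Let $\Pi$ project $v$ onto the ball of radius $R$ and leave the other variables unchanged. Let $\mathsf d(u)=\|w-w^*(x)\|$.

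**Proposition 2.3.**

1. The Jacobian of $w^*$ is bounded and Lipschitz, and $\nabla h$ and $\nabla^2h$ are Lipschitz. Each $D_{ij}$ is Lipschitz on $\{\|v\|\le R\}$.
2. For all $u$, we have $c\,\mathsf d(u)\le\|B(u)\|\le C\mathsf d(u)$ and $\|D_x(u)-\nabla h(x)\|\le C\mathsf d(u)$.
3. There is a bounded Lipschitz matrix function $\Lambda$ such that, for all $u$,
$$\|D_x(u)-\nabla h(x)-\Lambda(x)B(u)\|\le C\mathsf d(u)^2.$$
4. In the norm $|w|=2R(R+1)\|z\|+\|v\|$,
$$|\Pi(w-B(u)/L)-w^*(x)|\le\big(1-\tfrac{\mu}{2L}\big)|w-w^*(x)|.$$

By item 3, the hypergradient error is linear in $B$ to first order. A momentum method adds up hypergradients, so we aim to keep the *sum* of the successive values of $B$ small. The following routine carries this sum in a residual $r=(r_z,r_v)$.

**Correct$(u,r)$.** Let $J$ be a constant.

1. From $z$, take $J$ gradient steps of size $1/L$ on $G(\cdot,x)+\langle r_z,\cdot\rangle$. Call the result $z'$.
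2. From $v$, take $J$ steps $v\leftarrow v-(D_v(z',v,x)+r_v)/L$. Call the result $v'$.
3. Return $\hat g=D_x(z',v',x)$ and $r^+=r+B(z',v',x)$.

This costs $O(n+m)$ calls.

### 2.3 The Accelerated Recursive Bilevel Algorithm

For $\ell\in[0,1]$ and a center $y$, let $\phi(x)=h(x)+\frac\ell2\|x-y\|^2$. We run a minibatch form of SRBA on $\phi$, starting from a point $u^0=\Pi u^0$:
$$w^{t+1}=\Pi(w^t-\hat B^t/L),\qquad x^{t+1}=x^t-\gamma\big(\hat D_x^t+\ell(x^t-y)\big).\tag{3}$$
Let $q=\lceil\sqrt N\rceil$. When $q$ divides $t$, the estimate $\hat D^t=(\hat B^t,\hat D^t_x)$ is reset to $D(u^t)$. Otherwise
$$\hat D^t=\hat D^{t-1}+\frac1b\sum_{(i,j)}\big(D_{ij}(u^t)-D_{ij}(u^{t-1})\big),$$
where the sum is over $b$ independent uniform pairs.

We also allow resets that use all the $G_i$ but only $m'$ independently sampled $F_j$. We set $\nu=L^2/m'$ in that case, and $\nu=0$ for exact resets.

**Prox$(u^0,y)$.** Draw $T$ from the geometric distribution on $\{0,1,\dots\}$ with mean $2A/(\gamma\ell)$. Run (3) with exact resets and return $u^T$.

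For $\varepsilon\le(n+m)^{-2}$, in which case $N=n+m$, we choose
$$\ell=N^{-1/2},\qquad K=\lceil\ell^{1/2}\varepsilon^{-1/8}\rceil,\qquad V=c_2\,\varepsilon^{1/4}/K.\tag{4}$$
The constants $J$, $\gamma$, $b/q$, $A$ and $c_2\le1$ are fixed in the analysis.

> **Algorithm 1 (ARBA).** Start a phase from $u_0=0$.
>
> *Phase from $u_0$.* Set $u_{-1}=u_0$, $p_0=0$ and $r_0=0$. For $k=1,\dots,K$:
>
> 1. $u_k=\mathrm{Prox}\big(\Pi(2u_{k-1}-u_{k-2}),\ x_{k-1}+p_{k-1}\big)$.
> 2. $(\hat g_k,r_k)=\mathrm{Correct}(u_k,r_{k-1})$.
> 3. $p_k=p_{k-1}-\hat g_k/\ell$.
> 4. If $\|x_k-x_{k-1}\|+\|p_k\|+(\|r_k\|+\|B(u_k)\|)/\ell>V$, end the phase. Start a new one from $u_k$ or $u_{k-1}$, each with probability $1/2$.
>
> If all $K$ steps pass without a restart, return $\bar x=\frac1K\sum_{k=1}^Kx_k$.

The extrapolation in step 1 moves $z$ and $v$ together with $x$. The proximal subproblems need not be convex.

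## 3 Theoretical Analysis of ARBA

Assumptions 2.1 and 2.2 and condition (2) hold throughout. The proofs are in Appendix A.

### 3.1 Errors of the Two Subroutines

**Lemma 3.1.** If $b/q$ is a large enough constant and $\gamma$ is a small enough constant, then for every fixed $T\ge0$ the iterates (3) satisfy
$$\mathbb E\phi(x^T)+\frac\gamma2\sum_{t<T}\mathbb E\big[\|\nabla\phi(x^t)\|^2+\mathsf d(u^t)^2\big]\le\phi(x^0)+C\mathsf d(u^0)^2+CT\nu.\tag{5}$$
The output $u^+$ of Prox satisfies
$$\mathbb E\Big[\phi(x^+)+\frac A\ell\big(\|\nabla\phi(x^+)\|^2+\mathsf d(u^+)^2\big)\Big]\le\phi(x^0)+C\mathsf d(u^0)^2,\tag{6}$$
where $C$ does not depend on $A$.

**Lemma 3.2.** Let $\theta=\|r\|+\mathsf d(u)$. For a large enough constant $J$, the output of Correct satisfies
$$\|r^+\|\le\theta/2,\qquad\|\hat g-\nabla h(x)\|\le C\theta,\qquad\|\hat g-\nabla h(x)-\Lambda(x)(r^+-r)\|\le C\theta^2.$$

### 3.2 Fundamental Lemma

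Let $\tau\le K$ be the last step executed in a phase. Let $u'$ be $u_\tau$ or $u_{\tau-1}$ with equal probability. If the phase restarts, $u'$ is the next starting point.

**Lemma 3.3.** There are constants $A,C_1,c_1>0$, independent of $c_2$, such that $\mathcal L(u)=2(h(x)-\inf h)+2C_1\mathsf d(u)^2$ satisfies
$$\mathbb E\mathcal L(u')+c_1\ell V^2\,\mathbb P(\text{restart})\le\mathcal L(u_0)+C_1KV^3.\tag{7}$$
If the phase returns $\bar x$, then
$$\|\nabla h(\bar x)\|\le C(\ell V/K+K^2V^2).\tag{8}$$

### 3.3 Complexity Analysis of ARBA

**Theorem 1.** Let $\varepsilon\le(n+m)^{-2}$. With the parameters (4) and $c_2$ small enough, ARBA stops after $O((n+m)^{3/4}\varepsilon^{-7/8})$ oracle calls in expectation. Its output always satisfies $\|\nabla h(\bar x)\|^2\le\varepsilon$.

The reason is that a restart lowers $\mathcal L$ by about $\ell V^2\asymp\varepsilon^{3/4}$, while a phase costs $O(NK)$ calls. For larger sample sizes, (3) with $\ell=0$ is enough. That case is essentially SRBA with the sampled resets of SPIDER. Combining the two methods gives a bound with a fixed budget.

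**Corollary 3.4.** For all $n,m\ge1$ and $\varepsilon\le1$, an $\varepsilon$-stationary point can be found with at most $C(N+\Phi(N))$ calls.

## 4 Lower Bound for Bilevel ERM

**Function and algorithm classes.** We consider all problems, in any dimensions, that satisfy Assumptions 2.1 and 2.2 and condition (2). An algorithm chooses its queries to (1), and its output, as arbitrary measurable functions of a random seed and the earlier answers.

**Definition 4.1.** $\mathfrak C(n,m,\varepsilon)$ is the least $Q$ such that, in every dimension, some algorithm with at most $Q$ calls finds an $\varepsilon$-stationary point of every such problem.

**Main theorem.** The bound of Corollary 3.4 cannot be improved.

**Theorem 2.** There is $\varepsilon_0=\varepsilon_0(L,\mu,\Delta)>0$ such that $\mathfrak C(n,m,\varepsilon)\ge c(N+\Phi(N))$ for all $n,m\ge1$ and $\varepsilon\le\varepsilon_0$. Hence
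$$\mathfrak C(n,m,\varepsilon)=\begin{cases}\Theta(N^{3/4}\varepsilon^{-7/8})&\text{if }N\le\varepsilon^{-1/2},\\ \Theta(N^{1/2}\varepsilon^{-1})&\text{if }\varepsilon^{-1/2}\le N\le\varepsilon^{-2},\\ \Theta(N)&\text{if }N\ge\varepsilon^{-2}.\end{cases}$$

For $n=1$ the complexity is $O(\varepsilon^{-3/2})$ however large $m$ is. For $m=1$ it passes through all three regimes as $n$ grows, even when the $G_i$ are quadratic.

The proof is in Appendix B. The hard instance is a chain of switches. Turning on a switch requires solving a linear system on a tree, and each sample holds only the edges that carry one label. At a nearly stationary point only one tree is active. This lets us truncate the quadratic terms and keep every $F_j$ Lipschitz. For $n\gg\varepsilon^{-1}$ the roots and the leaves use different length scales, and the inner problem links the two. The dimension of the instances is very large, and we do not try to reduce it.

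## 5 Conclusion

Under the assumptions of Dagréou et al. (2024), we have determined the sample complexity of bilevel empirical risk minimization in $n$, $m$ and $\varepsilon$, up to constant factors. The rate of SRBA is suboptimal when $n+m\ll\varepsilon^{-1/2}$, and ARBA attains the optimal rate there. The joint dependence on these parameters and the condition number is not addressed, and we have not evaluated ARBA numerically.

## References

- N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
- Z. Allen-Zhu. Katyusha X. ICML, 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I, II. *Math. Program.*, 2020, 2021.
- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026.
- L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.
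- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- T. Chu, D. Xu, W. Yao, J. Zhang. SPABA: a single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML, 2024.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- M. Dagréou, T. Moreau, S. Vaiter, P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS, 2024. arXiv:2302.08766.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- L. Lei, M. Jordan. Less than a single pass: stochastically controlled stochastic gradient. AISTATS, 2017.
- H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent. arXiv:2201.11411, 2022.
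- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding. arXiv:2609.00045, 2026.
- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- H. Yang, L. Luo, C. J. Li, M. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. Preprint, 2023.
- H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
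- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
- Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

## Appendix A. Convergence Analysis of ARBA

### A.1 Proof of Proposition 2.3

*Item 1.* On $\{\|v\|\le R\}$, the assumptions make the Jacobian of each $D_{ij}$ bounded and Lipschitz. The matrix $\partial_wB$ is block triangular with diagonal blocks $\nabla_{11}^2G\succeq\mu I$, so its inverse is also bounded and Lipschitz there. The implicit function theorem gives $\mathrm dw^*=-(\partial_wB)^{-1}\partial_xB$, evaluated at $(w^*(x),x)$. This is bounded, so $w^*$ is Lipschitz, and therefore $\mathrm dw^*$ is Lipschitz. Differentiating $\nabla h=D_x(w^*(x),x)$ gives the claims on $h$.

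*Item 2.* Since $D$ is affine in $v$,
$$D(z,v,x)=D(z,v^*,x)+\partial_vD(z,x)(v-v^*),\tag{9}$$
and $\partial_vD$ is bounded and Lipschitz. This gives both upper bounds for every $v$. The lower bound follows from $\mu\|z-z^*\|\le\|D_z\|$ and $\mu\|v-v^*\|\le\|D_v\|+C\|z-z^*\|$.

*Item 3.* Expanding (9) at $z^*$ gives
$$D(u)=D(w^*,x)+\partial_wD(w^*,x)(w-w^*)+O(\mathsf d(u)^2).$$
Take $\Lambda=\partial_wD_x\,(\partial_wB)^{-1}$, evaluated at $(w^*(x),x)$.

*Item 4.* Let $(z^+,v^+)=\Pi(w-B(u)/L)$. Then $\|z^+-z^*\|\le(1-\mu/L)\|z-z^*\|$. By (9) and the nonexpansiveness of $\Pi$,
$$\|v^+-v^*\|\le(1-\mu/L)\|v-v^*\|+(R+1)\|z-z^*\|.$$
Add the two inequalities with weights $2R(R+1)$ and $1$. ∎

### A.2 Proof of Lemma 3.1

Define the finite quantities
$$\mathcal E=\sum_{t<T}\mathbb E\|\hat D^t-D(u^t)\|^2,\qquad\mathcal D=\sum_{t<T}\mathbb E\,\mathsf d(u^t)^2,\qquad\mathcal X=\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2.$$
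Proposition 2.3 gives
$$|w^{t+1}-w^*(x^{t+1})|\le\big(1-\tfrac\mu{2L}\big)|w^t-w^*(x^t)|+C\|\hat D^t-D(u^t)\|+C\|x^{t+1}-x^t\|.$$
Square this, apply Young's inequality and sum. We get $\mathcal D\le C(\mathsf d(u^0)^2+\mathcal E+\mathcal X)$.

Between resets, $\hat D^t-D(u^t)$ is a martingale. Its initial second moment is at most $\nu$, and its increments have conditional variance at most $(C/b)\|u^t-u^{t-1}\|^2$. Also,
$$\|w^{t+1}-w^t\|\le\|\hat B^t\|/L\le C\big(\mathsf d(u^t)+\|\hat D^t-D(u^t)\|\big).$$
Hence $\mathcal E\le T\nu+C(q/b)(\mathcal D+\mathcal E+\mathcal X)$. When $b/q$ is large enough, the two bounds combine into
$$\mathcal D+\mathcal E\le C\big(\mathsf d(u^0)^2+\mathcal X+T\nu\big).\tag{10}$$

Smoothness of $\phi$, the identity $2\langle a,a'\rangle=\|a\|^2+\|a'\|^2-\|a-a'\|^2$ and Proposition 2.3(2) give
$$\mathbb E\phi(x^T)+\frac\gamma2\sum_{t<T}\mathbb E\|\nabla\phi(x^t)\|^2\le\phi(x^0)-\Big(\frac1{2\gamma}-C\Big)\mathcal X+C\gamma(\mathcal D+\mathcal E).$$
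Add $\gamma\mathcal D/2$ to both sides and use (10). For small $\gamma$ the coefficient of $\mathcal X$ is negative, which proves (5).

A geometric variable satisfies $\mathbb P(T>t)=\mathbb E[T]\,\mathbb P(T=t)$. Averaging (5) over an independent geometric $T$ therefore gives (6). ∎

### A.3 Proof of Lemma 3.2

On an $L$-smooth, $\mu$-strongly convex $C^2$ function, a gradient step of size $1/L$ multiplies the gradient norm by at most $1-\mu/L$. Put $\kappa=(1-\mu/L)^J$. The constants below do not depend on $J$.

The first loop gives $\|r_z^+\|\le C\kappa\theta$. Since $\nabla_1G(z',x)=r_z^+-r_z$, we have $\|z'-z^*\|\le C\theta$. Thus $\|D_v(z',v,x)+r_v\|\le C\theta$ at the start of the second loop, and $\|r_v^+\|\le C\kappa\theta$. Choose $J$ so that $\|r^+\|\le\theta/2$.

Now $B(z',v',x)=r^+-r$, so $\mathsf d(z',v',x)\le C\theta$. Items 2 and 3 of Proposition 2.3 give the other two claims. ∎

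### A.4 Proof of Lemma 3.3

Write $h_k=h(x_k)$, $g_k=\nabla h(x_k)$, $s_k=x_k-x_{k-1}$ and $\delta_k=\mathsf d(u_k)/\ell$. For $k\ge1$ put
$$a_k=s_k-p_{k-1},\qquad e_k=g_k/\ell+a_k,\qquad\zeta_k=(\hat g_k-g_k)/\ell.$$
Here $\ell e_k$ is the gradient at $x_k$ of the $k$th proximal objective. The momentum update gives
$$s_k-p_k=e_k+\zeta_k,\qquad p_k-p_{k-1}=a_k-e_k-\zeta_k.\tag{11}$$
Define
$$Y=\|p_{\tau-1}\|^2+\sum_{k=1}^\tau\|a_k\|^2,\qquad Z=\sum_{k=1}^\tau(\|e_k\|^2+\delta_k^2),\qquad\varrho_k=\Lambda(x_k)r_k/\ell.$$
We use $\ell,V\le1$ freely. No constant $C$ in this proof depends on $A$ or $c_2$.

**Step 1: hypergradient errors.** Lemma 3.2 gives $\|r_k\|^2\le\frac12\|r_{k-1}\|^2+\frac12\ell^2\delta_k^2$. Therefore
$$\sum_{k=1}^\tau\big(\|r_k\|^2/\ell^2+\|\varrho_k\|^2+\|\zeta_k\|^2\big)\le CZ.\tag{12}$$
If step $k$ causes no restart, then $\|s_k\|\le V$, $\|p_k\|\le V$, $\|r_{k-1}\|\le\ell V$ and $\mathsf d(u_k)\le C\ell V$. For such a step, Lemma 3.2 and the Lipschitz continuity of $\Lambda$ give
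$$\|\zeta_k-(\varrho_k-\varrho_{k-1})\|\le CV^2.\tag{13}$$
Sum by parts, using $\varrho_0=0$. Then apply (11), (12) and Young's inequality:
$$\begin{aligned}\Big|\sum_{k=1}^{\tau-1}\langle\zeta_k,p_k\rangle\Big|&\le|\langle\varrho_{\tau-1},p_{\tau-1}\rangle|+\sum_{k=1}^{\tau-1}|\langle\varrho_{k-1},a_k-e_k-\zeta_k\rangle|+CKV^3\\&\le Y/8+CZ+CKV^3.\end{aligned}\tag{14}$$

**Step 2: one proximal step.** Condition on the history through step $k\ge0$, on the event $\tau>k$. The next call to Prox starts with outer variable $x_k+s_k$. Since $\mathrm dw^*$ and $\nabla^2h$ are Lipschitz,
$$\mathsf d\big(\Pi(2u_k-u_{k-1})\big)\le2\ell\delta_k+\ell\delta_{k-1}+CV^2,$$
$$h(x_k+s_k)\le h(x_k-s_k)+2\langle g_k,s_k\rangle+CV^3.$$
Thus (6) gives
$$\begin{aligned}&\mathbb E_k\Big[h_{k+1}+\tfrac\ell2\|a_{k+1}\|^2+A\ell(\|e_{k+1}\|^2+\delta_{k+1}^2)\Big]\\&\qquad\le h_{k-1}+W_k+C\ell^2(\delta_k^2+\delta_{k-1}^2)+CV^3,\end{aligned}\tag{15}$$
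where $W_k=2\langle g_k,s_k\rangle+\frac\ell2\|s_k-p_k\|^2$. We have $W_0=0$. For $k\ge1$, substituting $g_k/\ell=p_{k-1}-p_k-\zeta_k$ and expanding gives
$$W_k/\ell=\|p_{k-1}\|^2-\|p_k\|^2-\|a_k\|^2+\tfrac32\|e_k+\zeta_k\|^2-2\langle\zeta_k,\,p_k+e_k+\zeta_k\rangle.$$

**Step 3: summation.** Multiply (15) by $\mathbf 1_{\tau>k}$, take expectations and sum over $0\le k<K$. All terms are integrable: given $u_0$, the right side of (15) is bounded on $\{\tau>k\}$, and $h$ is bounded below. The values of $h$ and the terms $\|p_k\|^2$ telescope. By (12) and (14), there is a constant $C_1$ with
$$\mathbb E\Big[h_\tau+h_{\tau-1}+\tfrac\ell4Y+(A-C_1)\ell Z\Big]\le2h_0+C_1\mathsf d(u_0)^2+C_1KV^3.$$
We also have $2\,\mathbb E\,\mathsf d(u')^2\le\mathsf d(u_0)^2+\ell^2\,\mathbb EZ$. Taking $A=2C_1+1$ yields
$$\mathbb E\big[\mathcal L(u')+\tfrac\ell4(Y+Z)\big]\le\mathcal L(u_0)+C_1KV^3.$$
By $s_\tau=p_{\tau-1}+a_\tau$, (11), (12) and Proposition 2.3(2), the quantity tested at step $\tau$ is at most $C\sqrt{Y+Z}$. A restart therefore implies $Y+Z\ge cV^2$. This proves (7).

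**Step 4: the output.** If there is no restart, (13) holds for all $k\le K$. Hence
$$\Big\|\sum_{k=1}^Kg_k\Big\|=\ell\Big\|p_K+\sum_{k=1}^K\zeta_k\Big\|\le C\ell(V+KV^2).$$
Every $x_k$ is within $KV$ of $\bar x$. Expand $\nabla h$ at $\bar x$. The linear terms cancel in the average, so $\|\nabla h(\bar x)-\frac1K\sum_kg_k\|\le CK^2V^2$. This proves (8). ∎

### A.5 Proof of Theorem 1 and Corollary 3.4

*Theorem 1.* The hypothesis says that $\varepsilon^{1/4}\le\ell$. Hence $K\le2\ell^{1/2}\varepsilon^{-1/8}$ and
$$KV\le c_2\ell,\qquad\ell V/K+K^2V^2\le2c_2\sqrt\varepsilon,\qquad\ell V^2\ge c_2^2\varepsilon^{3/4}/4.$$
For small $c_2$, (8) gives $\|\nabla h(\bar x)\|^2\le\varepsilon$, and $C_1KV^3\le c_1\ell V^2/2$.

Let $P$ be the number of phases and $P_I=\min\{P,I\}$. At least $P_I-1$ of the first $P_I$ phases restart. Summing (7) over these phases gives
$$c_1\ell V^2(\mathbb EP_I-1)\le\mathcal L(0)+\tfrac12c_1\ell V^2\,\mathbb EP_I.$$
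Condition (2) gives $\mathcal L(0)\le C$. Letting $I\to\infty$, we get $\mathbb EP=O(\varepsilon^{-3/4})$.

Given the past, a call to Prox has expected cost $O(N+(N/q+b)\mathbb ET)=O(N)$. The rest of a step also costs $O(N)$. The expected total is $O(NK\varepsilon^{-3/4})=O(N^{3/4}\varepsilon^{-7/8})$. ∎

*Corollary 3.4.* Run (3) from $0$ with $\ell=0$ for $T=\lceil C/\varepsilon\rceil$ steps, and return $x^t$ for a uniform $t<T$. Use exact resets if $m\le1/\varepsilon$, and $m'=\lceil C/\varepsilon\rceil$ otherwise. By (5) the output is $\varepsilon$-stationary, and the cost is $O(N+\sqrt N/\varepsilon)$. This settles the case $N>\varepsilon^{-1/2}$.

If $N\le\varepsilon^{-1/2}$, then $N=n+m$. Let $\varepsilon_j=2^{j-1}\varepsilon$, and let $j_*$ be the first index with $\varepsilon_j>N^{-2}$. For $j=0,\dots,j_*-1$, run ARBA afresh with tolerance $\varepsilon_j$, and abort it at four times the bound on its expected cost. Return the first output obtained. If every run aborts, use the method of the previous paragraph with tolerance $\varepsilon_{j_*}$.

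By Markov's inequality, level $j$ is reached with probability at most $4^{-j}$. So $\mathbb E\|\nabla h(\hat x)\|^2\le\sum_j4^{-j}\varepsilon_j\le\varepsilon$. The budgets of ARBA form a geometric series with sum $O(N^{3/4}\varepsilon^{-7/8})$. The last run costs $O(N^{5/2})$, and $N^{5/2}\le N^{3/4}\varepsilon^{-7/8}$. ∎

## Appendix B. Lower Bound for Bilevel Problems (Proof of Theorem 2)

Auxiliary symbols are local to this appendix. Constants in B.1–B.3 are absolute.

### B.1 Preliminary Results

**Parameters.** Fix $\lambda\in(0,1]$ and an integer $1\le M\le\lambda^{-4}$. Set
$$\sigma=\max\{\sqrt\lambda,\lambda\sqrt M\},\quad\bar\sigma=\min\{\sigma,1\},\quad K=\Big\lfloor\Big(\frac{\sigma}{\lambda\sqrt M}\Big)^{1/2}\Big\rfloor,\quad T=\Big\lfloor\frac1{\lambda\sigma}\Big\rfloor.$$
Then $K,T\ge1$ and $\lambda\sigma\le\bar\sigma^3$. Treating $M\le1/\lambda$ and $M>1/\lambda$ separately gives
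$$TKM\ge\tfrac14\min\{M^{3/4}\lambda^{-7/4},\,M^{1/2}\lambda^{-2}\}.\tag{16}$$

**Truncation.** Fix a smooth function $\vartheta$ with $0\le\vartheta'\le1$, with $\vartheta(t)=t$ on $[0,4]$, and with $\vartheta=5$ on $[6,\infty)$. Put $\chi(t)=\vartheta(t)/t$ and $\pi(y)=\chi(\|y\|)y$.

The map $\pi$ is the identity on the ball of radius $4$. It satisfies $\|\pi\|\le5$, and its Jacobian satisfies $\|\pi'\|\le1$. Call a map *regular* if its derivatives of orders 1, 2 and 3 have operator norms bounded by an absolute constant. For $0\le k\le3$, the $k$th derivative of $\chi(\|y\|)$ is $O((1+\|y\|)^{-k-1})$. So $\pi$ is regular, and so is $\chi(\|y\|)\langle y,Ay\rangle$ whenever $\|A\|\le C$.

**Trees.** A *block* is a copy of $\mathbb R^{d_0}$, and $\mathbf e\in\mathbb R^{d_0}$ is a fixed unit vector. A *tree* has one block for each word of length less than $2K$ over the alphabet $[M]$.

Let $S_i$ move the block of each word $\mathsf w$ to the word $\mathsf wi$, discarding the last level. The $S_i$ have orthogonal ranges, so $S=M^{-1/2}\sum_iS_i$ has norm at most $1$. Define
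$$H_i=(1+2K^2)I-K^2\sqrt M(S_i+S_i^\top),\qquad H=\frac1M\sum_iH_i=(1+2K^2)I-K^2(S+S^\top).$$
Then $H\succeq I$ and $\|H_i\|\le5K^2\sqrt M\le5\sigma/\lambda$.

Let $\mathbf 1_k$ be the unit vector whose blocks equal $M^{-k/2}\mathbf e$ on words of length $k$ and vanish elsewhere. Put
$$a=K^{-1/2}\sum_{k<K}\mathbf 1_k,\qquad b=K^{-1/2}\sum_{K\le k<2K}\mathbf 1_k.$$

**Lemma B.1.** $\langle b,H^{-1}a\rangle\ge1/96$.

*Proof.* The span of the $\mathbf 1_k$ is invariant under $H$. On it, $H/K^2$ is tridiagonal with off-diagonal entries $-1$ and diagonal entries $2+K^{-2}=2\cosh\alpha$, where $0<\alpha\le1/K$. For $1\le j\le k\le2K$, the $(j,k)$ entry of its inverse is
$$\frac{\sinh(j\alpha)\sinh((2K+1-k)\alpha)}{\sinh\alpha\,\sinh((2K+1)\alpha)}\ge\frac{j(2K+1-k)}{24K}.$$
Here we used $\sinh t\le2t$ on $[0,1]$ and $\sinh t\le4t$ on $[0,3]$. The sum over $j\le K<k$ is at least $K^3/96$. Dividing by $K^3$ gives the claim. ∎

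### B.2 The Hard Instance

The outer variable is $x=(\xi,y)$. It consists of $T$ blocks $\xi_t$, called *switches*, and $T$ trees $y_t$. The inner variable $z$ has the shape of $y$. The matrices above act on each tree. Let $y^-$ be the part of $y$ on levels below $K$, and $y^+$ the rest. Let $a^{(t)}$ and $b^{(t)}$ be the copies of $a$ and $b$ in tree $t$.

Let $\theta,\omega,\beta$ be smooth steps from $0$ to $1$. Their derivatives are positive on $(\frac12,1)$, $(\frac14,2)$ and $(\frac1{400},\frac1{200})$ respectively, and vanish elsewhere. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,2]$ and $\psi'=1$ on $[3,\infty)$. Put
$$s_0=1,\qquad s_t=\langle\mathbf e,\pi(\xi_t/\bar\sigma)\rangle,\qquad\beta_t=\beta\big(\langle b,\pi(y_t^+/\bar\sigma)\rangle\big),$$
and define
$$\begin{aligned}\Psi(x)=\sum_{t=1}^T\Big[&\lambda\sigma\big(\Gamma_2\psi(\|\xi_t\|/\bar\sigma)-\Gamma_1\omega(s_t)-\theta(s_t)s_{t-1}\big)\\&-\theta(s_{t-1})(1-\theta(s_t))\big(\lambda\sigma\langle a,\pi(y_t^-/\sigma)\rangle+\eta\lambda\bar\sigma\beta_ts_t\big)\Big].\end{aligned}$$
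Here $\eta>0$ satisfies $\eta(5\max\beta'+\frac12)=\frac1{250}$. The absolute constants $\Gamma_1,\Gamma_2$ are chosen in the proof of Lemma B.3.

For $k=1,2,3$, the $k$th derivative of each summand is at most $C\lambda\sigma/\bar\sigma^k\le C$. Each block occurs in at most two summands. Hence $\nabla^2\Psi$ and $\nabla^3\Psi$ are bounded, and $\|\nabla\Psi\|^2\le CT(\lambda\sigma/\bar\sigma)^2\le C$. So $\Psi$ is regular. Also $\Psi(0)=0$ and $\Psi\ge-CT\lambda\sigma\ge-C$.

Take $G_i=\frac\mu2\|z\|^2-\mu\langle z,A_iy\rangle$, and put $P(y)=\frac12\chi(\|y\|)\|y\|^2$. We use three instances.

**(I) Hard outer sum, $\sigma\le1$:**
$$A_i=0,\qquad F_j=\Psi+\tfrac\lambda{2\sigma}\chi(\|y\|)\langle y,H_jy\rangle.$$

**(II) Hard inner sum, $\sigma\le1$:**
$$A_i=\tfrac\lambda{10\sigma}H_i,\qquad F_j=\Psi+5\chi(\|(y,z)\|)\langle y,z\rangle.$$

**(III) Hard inner sum, $\sigma>1$.** Here $K=1$ and $M^{-1/2}=\lambda/\sigma$. Take
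$$A_i=\tfrac12S_i,\qquad F_j=\Psi+\lambda\sigma P(y^-/\sigma)+\lambda P(y^+)-\tfrac1{100}\langle\pi(2z),\pi(y^+)\rangle.$$

As written, the hard sum has $M$ terms, one for each letter. If it must have $M'\ge M$ terms, distribute the letters as evenly as possible. When a letter is used $k$ times, multiply its matrix by $M'/(Mk)\le2$. This preserves the average.

In all three instances, each $F_j$ is regular and $\|A_i\|\le1$. So Assumption 2.2 holds, and $z^*(0)=0$. The value function has the form $h=\Psi+q(y)$.

In (I) and (II),
$$q(y)=\tfrac\lambda{2\sigma}\chi(\|y\|_*)\langle y,Hy\rangle,\qquad\text{where }\|y\|_*=\|(y,z^*)\|\le\tfrac43\|y\|.$$
In (III),
$$q(y)=\lambda\sigma P(y^-/\sigma)+\lambda P(y^+)-\tfrac1{100}\big\langle\pi(\lambda Sy^-/\sigma),\pi(y^+)\big\rangle.$$
In every case $h(0)=0$ and $\inf h\ge-C$.

**Lemma B.2.** If $\|\nabla q(y)-\lambda\pi'(y_t^-/\sigma)a^{(t)}\|\le\lambda/250$, then $\beta_t=1$.

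*Proof.* Consider (I) and (II). Since $2\chi(s)+s\chi'(s)=\chi(s)+\vartheta'(s)\ge\chi(s)$, differentiating along the ray through $y$ gives
$$\|\nabla q(y)\|\ge\tfrac\lambda{2\sigma}\chi(\|y\|_*)\|y\|\ge\tfrac\lambda{2\sigma}\min\{\|y\|,3\}.$$
The hypothesis gives $\|\nabla q\|\le1.1\lambda$. Hence $\|y\|\le2.2\sigma$, and all truncations of $y$ are inactive. The hypothesis now reads $\|Hy/\sigma-a^{(t)}\|\le\frac1{250}$. By $H\succeq I$ and Lemma B.1,
$$\langle b,y_t^+/\sigma\rangle\ge\tfrac1{96}-\tfrac1{250}>\tfrac1{200}.$$

Consider (III). The same computation gives $\|\nabla P(y)\|\ge\frac12\min\{\|y\|,4\}$. The last term of $q$ has gradient at most $\lambda/20$ in $y^-$. Hence $\|\nabla P(y^-/\sigma)\|\le1.1$, so $\|y^-\|\le2.2\sigma$ and the truncations involving $y^-$ are inactive. It follows that $\|y^-/\sigma-a^{(t)}\|\le\frac1{10}$. Since $Sa=b$, we get $\|Sy^-/\sigma-b^{(t)}\|\le\frac1{10}$.

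The $y^+$ part of the hypothesis gives $\|\nabla P(y^+)\|<1$, so its truncation is inactive too. Thus $\|y^+-Sy^-/(100\sigma)\|\le\frac1{250}$, and
$$\langle b,y_t^+\rangle\ge\tfrac9{1000}-\tfrac1{250}=\tfrac1{200}.\qquad∎$$

**Lemma B.3.** For suitable $\Gamma_1$ and $\Gamma_2$, every $x$ with $s_T<\frac12$ satisfies $\|\nabla h(x)\|\ge\eta\lambda/2$.

*Proof.* Let $\alpha_t$ be the partial derivative of $\Psi$ in $s_t$, with $\|\xi_t\|$ treated as a separate variable. Then
$$\bar\sigma\nabla_{\xi_t}h=\alpha_t\,\pi'(\xi_t/\bar\sigma)\mathbf e+\lambda\sigma\Gamma_2\,\psi'(\|\xi_t\|/\bar\sigma)\,\xi_t/\|\xi_t\|.\tag{17}$$
We have $|\alpha_t+\lambda\sigma\Gamma_1\omega'(s_t)|\le C_0\lambda\sigma$, with $C_0$ independent of $\Gamma_1$ and $\Gamma_2$. Choose $\Gamma_1$ so that $\Gamma_1\omega'\ge C_0+1$ on $[\frac12,1]$. Set $\Gamma_2=\Gamma_1\max\omega'+C_0+1$.

Suppose that $\|\nabla h(x)\|<\eta\lambda/2$. By (17) and the choice of $\Gamma_2$, every switch has $\|\xi_t\|<3\bar\sigma$. So $\pi'=I$ in (17).

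If $s_t\le1$ and the second term of (17) is nonzero, the cosine between $\xi_t$ and $\mathbf e$ is at most $\frac12$. So (17) has norm at least $|\alpha_t|/2$ whenever $s_t\le1$ and $\alpha_t\le0$. Therefore
$$\text{no }t\ge1\text{ satisfies both }s_t\le1\text{ and }\alpha_t\le-\eta\lambda\bar\sigma.\tag{18}$$

By the choice of $\Gamma_1$, no $s_t$ with $t\ge1$ lies in $[\frac12,1]$. Thus $\theta(s_t)\in\{0,1\}$ and $\theta'(s_t)=0$ for all $t$. If $s_t<\frac12$, then, with the convention $\theta(s_{T+1})=0$,
$$\alpha_t\le-\lambda\sigma\,\theta(s_{t+1})-\eta\lambda\bar\sigma\,\theta(s_{t-1})\beta_t.\tag{19}$$
By (18), $s_t<\frac12$ forces $\theta(s_{t+1})=0$.

Let $t$ be the first index with $s_t<\frac12$. The factor $\theta(s_{t-1})(1-\theta(s_t))$ equals $1$ at this index and $0$ at every other. The term containing $\beta_t$ has gradient at most $5\eta\lambda\max\beta'$ in $y$. By the choice of $\eta$, Lemma B.2 applies and gives $\beta_t=1$. Then (19) contradicts (18). ∎

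### B.3 Progress of a Randomized Algorithm

Give each switch and each tree node $\iota$ an independent Haar-distributed matrix $U_\iota\in O(d_0)$. The blocks of $y$ and $z$ at the same node share their matrix. The algorithm is given $F_j(U^\top z,U^\top x)$ and $G_i(U^\top z,U^\top x)$, where $U$ acts blockwise. Put $J=\lfloor10^{-9}KM\rfloor+1$.

**Lemma B.4.** For $d_0$ large enough, any algorithm making fewer than $TJ$ calls outputs, with probability at least $\frac12$, a point $\hat x$ such that $U^\top\hat x$ has $s_T<\frac12$.

*Proof.* Condition on the seed and treat the output as one more query. Each call involves one letter, namely that of its index in the hard sum.

*Marking.* Divide the calls into stages of $J$ calls. At the start of stage $t$, mark all switches and trees with index below $t$, and the levels below $K$ of tree $t$. After a call with letter $i$, mark $\mathsf wi$ for every node $\mathsf w$ of tree $t$ that was marked before the call. The parent of a marked node is always marked.

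Suppose $Q$ calls of the stage have been made, and put $\rho=Q/M$. A node of level $K-1+j$ is marked only if its last $j$ letters form a subsequence of the letters called. The marked fraction of that level is therefore at most $\min\{1,\rho^j/j!\}$.

These fractions sum over $j\ge1$ to at most $7\rho$. Indeed, for $\rho\le1$ the sum is at most $e^\rho-1\le2\rho$. For $\rho>1$, the terms with $j>2e\rho$ are at most $2^{-j}$, so the sum is at most $2e\rho+1$. Since $Q\le J-1$ before every call, the marked part of $b^{(t)}$ has norm at most
$$\sqrt{7Q/(KM)}\le10^{-4}.\tag{20}$$
This holds for every sequence of letters.

*Exposing the rotations.* For each $\iota$, keep a subspace $E_\iota$, initially $\{0\}$, on which $U_\iota$ has been exposed. Given everything exposed, the $U_\iota$ are independent and uniform among the orthogonal maps with these restrictions. This property is preserved when we expose the image or the preimage of a vector determined by the past.

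Process the blocks of a query one at a time. Suppose a block at $\iota$ has a nonzero component orthogonal to $U_\iota E_\iota$. The normalized preimage of this component is uniform on the unit sphere of $E_\iota^\perp$. Generate it by projecting and normalizing a fresh standard Gaussian vector $g$. This replaces $E_\iota$ by $E_\iota+\operatorname{span}(g)$.

Once the query is processed, compute the answer of the unrotated instance. Add each of its blocks to the corresponding $E_\iota$ and expose its image.

The number of Gaussian vectors used is at most some $n_0$ that does not depend on $d_0$. Draw all of them in advance, and let $\mathcal G$ be their span. The projection of $\mathbf e$ on $\mathcal G$ has expected squared norm at most $n_0/d_0$. For large $d_0$, its norm is at most $10^{-4}$ with probability at least $\frac12$. The rest of the argument is deterministic on this event.

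*Induction.* We claim that $E_\iota\subset\mathcal G$ for every unmarked $\iota$. Suppose this holds before a query of stage $t$. Then every unmarked block of the unrotated query lies in $\mathcal G$. By (20) and $\|\pi\|\le5$,
$$|s_{t'}|\le5\cdot10^{-4}\ \text{ for }t'\ge t,\qquad|\langle b,\pi(y_t^+/\bar\sigma)\rangle|\le10^{-3}<\tfrac1{400}.\tag{21}$$
So $\beta_t$ vanishes near the query, and so do $\theta(s_{t'})$ and $\omega(s_{t'})$ for $t'\ge t$. In the remaining terms of $\Psi$, the vector $\mathbf e$ occurs only in marked blocks.

By the formulas for $F_j$ and $G_i$, each block of the answer at an unmarked $\iota$ is thus a linear combination of query blocks. These blocks sit at $\iota$, or at a node joined to $\iota$ by an edge that carries the letter of the call. The same is true of the two second-order products in (1), because $G_i$ is quadratic.

If $\iota$ is still unmarked after the call, all those nodes were unmarked before it. The new vectors at $\iota$ therefore lie in $\mathcal G$, which proves the claim.

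The output belongs to a stage $t\le T$, so (21) gives $s_T<\frac12$. ∎

### B.4 Main Proof

Multiply every $F_j$ by a constant $c_F=c_F(L,\Delta)>0$ small enough for Assumption 2.1 and condition (2) to hold. Set $\lambda=4\sqrt\varepsilon/(c_F\eta)$, which is at most $1$ for small $\varepsilon$. By Lemmas B.3 and B.4, an algorithm with fewer than $TJ$ calls has
$$\mathbb E\|\nabla h(\hat x)\|^2\ge\tfrac12(c_F\eta\lambda/2)^2=2\varepsilon.$$
This holds on average over $U$, and hence for some $U$. By (16), $TJ\ge c\,\Phi(M)$.

*Outer sum.* Let $\bar m=\min\{m,\varepsilon^{-1}\}$. Take $M=\min\{m,\lfloor\lambda^{-2}\rfloor\}$, so that $\sigma\le1$. Instance (I) gives $\mathfrak C\ge c\,\Phi(\bar m)$. Note also that $\Phi(\bar m)\ge\bar m$.

*Inner sum.* If $n\le\lambda^{-4}$, take $M=n$. Instance (II) or (III) gives $\mathfrak C\ge c\,\Phi(n)$. If $n>\lambda^{-4}$, then $\Phi(n)\le Cn$. It therefore remains to prove $\mathfrak C\ge n/2$ for every $n$.

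Draw $\varsigma\in\{\pm1\}^n$ uniformly. On $\mathbb R^n\times\mathbb R^n$, set
$$G_i=\tfrac\mu2\|z\|^2-\mu\kappa\sqrt n\,\varsigma_iz_i,\qquad F_j=\kappa\sqrt{1+\|x-z\|^2}.$$
Then $z^*=\kappa\varsigma/\sqrt n$, and all the assumptions hold for a small constant $\kappa\le1$.

After at most $n/2$ calls, at least half of the signs are unseen. The fraction $f$ of indices with $\hat x_i\varsigma_i\le0$ therefore has expectation at least $\frac14$. Since $\|\hat x-z^*\|^2\ge\kappa^2f$,
$$\mathbb E\|\nabla h(\hat x)\|^2=\kappa^2\,\mathbb E\frac{\|\hat x-z^*\|^2}{1+\|\hat x-z^*\|^2}\ge\frac{\kappa^4}2\,\mathbb Ef\ge\frac{\kappa^4}8.$$
This exceeds $\varepsilon$ when $\varepsilon_0$ is small enough.

Altogether, $\mathfrak C\ge c\max\{n,\ \bar m,\ \Phi(n),\ \Phi(\bar m)\}$. Since $N=n+\bar m$ and $\Phi(N)\le2\max\{\Phi(n),\Phi(\bar m)\}$, we obtain $\mathfrak C\ge c(N+\Phi(N))$. Corollary 3.4 gives the matching upper bound. ∎
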